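# Sampled payoff-proportional learning stays near every equilibrium with polynomial probability

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We study Peng's payoff-proportional learning rule when actions are actually drawn, together with logit fictitious play. The game is any finite game, with positive payoffs in the case of Peng's rule. These processes converge to a linearly unstable equilibrium with probability zero. We prove that they nevertheless stay near *every* equilibrium until round $T$ with probability at least an inverse power of $T$. We find the exact exponent for neighborhoods of radius $t^{-\theta}$, $0<\theta<1/2$, and for fixed neighborhoods in the limit of small radius.

For a fixed payoff range, the exponent is bounded independently of the number of actions. With two players, payoffs in $[0,1]$ and logit parameter $\beta$, the exponent for fixed neighborhoods is at most $\beta^2/16$, and the constant $1/16$ is best possible. Adding a test and restarts gives an uncoupled rule that reaches an $\varepsilon$-equilibrium of the response rule in every such game. For a fixed number of players, payoff range and response rule, it takes $\mathrm{poly}(1/\varepsilon)$ rounds, however many actions there are.

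## 2 Introduction

Peng [1] proposed a combination of fictitious play and reinforcement learning. Each player keeps a running average of responses that are proportional to expected payoffs, or to a power of them. The aim was a simple process that leads players with limited computing ability to a prediction in an $n$-person game. The convergence theorem in [1] concerns two players and rests on the Perron–Frobenius theorem, as does the related work of Tang and Zhang [2]. We ask what holds for all numbers of players and all powers.

When actions are drawn from the responses, the process is a form of stochastic fictitious play [3]. Under the logit rule it converges in special classes, such as zero-sum and potential games [4], but not in general [5]. By Pemantle's theorem [6], a linearly unstable equilibrium is its limit with probability zero. This does not tell us how unlikely equilibrium behavior is over $T$ rounds, or how that depends on the size of the game.

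We answer both questions. The numbers $\sigma\le\beta$ below depend only on the response rule and the payoff range.

- **Theorem 1.** In every game, play after $T$ rounds is within $2n\beta/\sqrt T$ of any given equilibrium with probability at least $c\,T^{-n\beta^2}$. The constant $c>0$ depends only on $n$ and $\beta$.
- **Theorem 2.** For $0<\theta<1/2$, the frequencies stay within $t^{-\theta}$ of the equilibrium, from a large fixed round until round $T$, with probability $T^{-\kappa(\theta)+o(1)}$. Here $\kappa(\theta)=\sum_j(\operatorname{Re}\lambda_j-1+\theta)_+$, and the $\lambda_j$ are the eigenvalues of the linearized response. For fixed neighborhoods the exponent tends to $\kappa(0)$ as the radius tends to zero.
- **Theorem 3.** Always $\kappa(\theta)\le (n-1)\sigma^2/(16(1-\theta))$. For two players, equality occurs at arbitrarily large $\sigma$.
- **Theorem 4.** With a test, one signaling round per attempt, and restarts, the players reach an $\varepsilon$-equilibrium in $(n\beta/\varepsilon)^{O(n\beta^2)}$ expected rounds, for $\beta\ge1$ and constant error probability.

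The closest analogues of Theorem 2 that we know are the exit-time estimates of Mikami [7] and of Bakhtin and Chen [8], for diffusions with small constant noise. Our noise is discrete and decreases with time, and we assume no hyperbolicity. The geometric step is a version of the volume lemma of Bowen and Ruelle [9]. The proof of Theorem 1 combines sampling from an equilibrium [10, 11] with the logarithmic accumulation of relative entropy familiar from universal coding [12]. We know of no earlier bound on these probabilities that is uniform in the number of actions.

Testing and restarting follows Foster and Young [13], whose players redraw their strategies blindly. For the different notion of weak smooth Nash equilibrium, Daskalakis, Golowich, Haghtalab and Shetty [14] give an algorithm whose time bound is independent of the number of actions and exponential in $1/\varepsilon^2$.

Section 3 describes the model. Section 4 proves the two probability estimates, and Section 5 works out two examples. Section 6 proves the sharp bound on the exponent. Section 7 treats restarts and large parameters.

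## 3 Learning Model

### 3.1 Definition

**3.1.1** *A game has $n\ge2$ players, where*

- *player $i$ has a finite set $A_i$ of at least two actions;*
- *player $i$ has a payoff function $u_i:A_1\times\cdots\times A_n\to[u_-,u_+]$.*

Let $\Delta$ be the set of mixed profiles. For $x\in\Delta$, let $u_{ik}(x)$ be the expected payoff of action $k$ of player $i$ against $x_{-i}$.

**3.1.2** *A response rule is a nonconstant $C^2$ function $\psi:[u_-,u_+]\to\mathbb R$. It defines $F:\Delta\to\Delta$ by*

$$F_{ik}(x)=\frac{e^{\psi(u_{ik}(x))}}{\sum_{l\in A_i}e^{\psi(u_{il}(x))}}.$$

*Its two sensitivities are*

$$\beta=(u_+-u_-)\max_u|\psi'(u)|,\qquad \sigma=2\max_u|\psi'(u)|\sqrt{(u_+-u)(u-u_-)}\le\beta .$$

There are two main cases.

- **Power rule.** Payoffs lie in $[1,R]$ and $\psi(u)=\alpha\ln u$ with $\alpha>0$. Then $\beta=\alpha(R-1)$ and $\sigma=\alpha(R-1)/\sqrt R$. The maximum defining $\sigma$ is attained at $u=2R/(R+1)$.
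- **Logit rule.** Payoffs lie in $[0,1]$ and $\psi(u)=\beta u$. Then $\sigma=\beta$, attained at $u=1/2$.

### 3.2 Learning model

The profile $p(0)\in\Delta$ is arbitrary. In round $t\ge1$ the players independently draw actions $a_i(t)$ from $F_i(p(t-1))$. With $e_k$ the unit vector of action $k$, they update

$$p_i(t)=p_i(t-1)+\frac{e_{a_i(t)}-p_i(t-1)}{t}.$$

Thus $p_i(t)$ is the frequency of player $i$'s actions. We write $\mathbb P$ for the law of this process.

### 3.3 Comments

(1) Replacing $e_{a_i(t)}$ by its conditional mean, under the power rule with $\alpha=1$, gives the deterministic process of [1] with time shifted by one. Our results concern the process with drawn actions.

(2) Every game with strictly positive payoffs can be scaled into some $[1,R]$ without changing the power rule. The variant in [1] with the power inside the expectation is the case $\alpha=1$ for the payoffs $u_i^\alpha$.

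(3) The rule is uncoupled. A player needs only her own payoffs and the past actions.

## 4 Convergence Property

**Definition 4.1** *An equilibrium is a profile $x^\star$ with $F(x^\star)=x^\star$. An $\varepsilon$-equilibrium is a profile $x$ with $\|x_i-F_i(x)\|_1\le\varepsilon$ for all $i$.*

Equilibria exist by Brouwer's theorem and are fully mixed. They are the payoff proportional equilibria of [1] for the power rule with $\alpha=1$, and the quantal response equilibria of [15] for the logit rule.

Fix an equilibrium $x^\star$. Let $\mathbb Q$ be the law of *equilibrium play*, under which all $a_i(t)$ are independent and $a_i(t)$ has law $x_i^\star$. A subscript $T$ restricts a law to the first $T$ rounds, and $\mathrm{KL}$ denotes relative entropy.

**Lemma 1** *Fix $x\in\Delta$ and a player $i$. Let $\hat u_k\in[u_-,u_+]$, $k\in A_i$, be random, and let $\hat F$ be the distribution proportional to $e^{\psi(\hat u_k)}$. Then $\mathrm{KL}(F_i(x)\|\hat F)\le2\beta$. Suppose further that each $X_k=(\hat u_k-u_{ik}(x))/(u_+-u_-)$ satisfies*

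$$\mathbb E\,e^{\zeta X_k}\le e^{\zeta^2/(8t)}\quad\text{for all real }\zeta. \tag{1}$$

*Then*

$$\mathbb E\,\mathrm{KL}(F_i(x)\|\hat F)\le\frac{\beta^2}{2t},\qquad \mathbb E\|F_i(x)-\hat F\|_1\le\frac{\beta}{\sqrt t}.$$

Proof: Put $y=F_i(x)$ and $g_k=\psi(\hat u_k)-\psi(u_{ik}(x))$. Then $|g_k|\le\beta|X_k|\le\beta$, and

$$\mathrm{KL}(y\|\hat F)=\ln\sum_ky_ke^{g_k}-\sum_ky_kg_k\le2\beta .$$

Assume (1) and let $w=\beta^2/(8t)$.

If $w\le1$, use $\ln z\le z-1$ and $e^g-1-g\le2(\cosh g-1)$. The expected relative entropy is at most $2(e^w-1)\le4w$.

If $w>1$, use $\mathbb Ee^{g_k}\le2e^w$ and $\mathbb EX_k^2\le1/(4t)$, both consequences of (1). Jensen's inequality gives the bound $w+\ln2+\sqrt{2w}\le4w$.

The $\ell_1$ bound follows from Pinsker's inequality. □

**Theorem 1** *For every game, response rule, initial profile, equilibrium $x^\star$ and $T\ge1$,*

$$\mathrm{KL}(\mathbb Q_T\|\mathbb P_T)\le D_T:=2n\beta+\frac{n\beta^2}{2}\Big(1+\big(\ln\tfrac{4T}{\beta}\big)_+\Big).$$

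*Every event $E$ of the first $T$ rounds with $\mathbb Q(E)\ge1/2$ has $\mathbb P(E)\ge\frac14e^{-2D_T}$. In particular,*

$$\mathbb P\Big(\sum_i\|F_i(p(T))-x_i^\star\|_1\le\frac{2n\beta}{\sqrt T}\Big)\ge\frac14e^{-2D_T}. \tag{2}$$

Proof: We first check that, under $\mathbb Q$, the estimates $\hat u_k=u_{ik}(p(t))$ satisfy (1) with $x=x^\star$. We use Hoeffding's averaging device [16]. Read round numbers modulo $t$. Then $u_{ik}(p(t))$ is the average, over all shifts $(c_j)_{j\ne i}$, of

$$\frac1t\sum_{r=1}^t u_i\big(k,(a_j(r+c_j))_{j\ne i}\big).$$

For each choice of shifts, the $t$ terms are independent, lie in $[u_-,u_+]$ and have mean $u_{ik}(x^\star)$. Hoeffding's lemma gives (1) for each choice, and convexity gives it for the average.

Since $F(x^\star)=x^\star$, the chain rule and Lemma 1 give

$$\begin{aligned}\mathrm{KL}(\mathbb Q_T\|\mathbb P_T)&=\sum_{t=0}^{T-1}\sum_i\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(F_i(x^\star)\,\|\,F_i(p(t))\big)\\ &\le2n\beta+n\int_0^T\min\Big(2\beta,\frac{\beta^2}{2t}\Big)dt\le D_T .\end{aligned}$$

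Relative entropy does not increase when we observe only whether $E$ occurs. Hence $D_T\ge\mathbb Q(E)\ln(1/\mathbb P(E))-\ln2$, which is the second claim. The event in (2) has $\mathbb Q$-probability at least $1/2$ by Lemma 1 and Markov's inequality. □

We now find the exact exponent. Let $V=\bigoplus_iV_i$ be the tangent space of $\Delta$, where $V_i$ consists of the vectors on $A_i$ with sum zero. Let $d=\dim V$, and let $\|\cdot\|$ be the Euclidean norm.

**Definition 4.2** *Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $J=DF(x^\star)$ on $V$, with multiplicity. For $0\le\theta<1/2$, put*

$$\kappa(\theta)=\sum_{j=1}^d(\operatorname{Re}\lambda_j-1+\theta)_+ .$$

*Given also $\varepsilon>0$ and a starting round $s$, let*

$$S_T=\{\|p(t)-x^\star\|\le\varepsilon t^{-\theta}\text{ for all }s\le t\le T\}.$$

**Lemma 2 [17]** *(Berry–Esseen) Let $Z$ be a sum of independent centered random vectors $Z_r\in\mathbb R^d$, and suppose its covariance $\Sigma$ is invertible. For every convex set $B$,*

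$$|\Pr(Z\in B)-\mathcal N(0,\Sigma)(B)|\le C_d\sum_r\mathbb E\|\Sigma^{-1/2}Z_r\|^3,$$

*where $C_d$ depends only on $d$.*

**Theorem 2** *Fix a game, a response rule, an equilibrium, $0\le\theta<1/2$, $\varepsilon>0$ and a sufficiently large $s$. As $T\to\infty$:*

*(1) $\mathbb P(S_T)\ge T^{-\kappa(\theta)-o(1)}$.*

*(2) If $\theta>0$, then $\mathbb P(S_T)=T^{-\kappa(\theta)+o(1)}$.*

*(3) If $\theta=0$, then for every $\delta>0$ there is $\varepsilon_0>0$ such that $\varepsilon\le\varepsilon_0$ implies $\mathbb P(S_T)\le T^{-\kappa(0)+\delta}$ for all large $T$.*

Proof: We observe the process each time the number of rounds doubles. We compare it with a chain whose noise has a density, and this reduces the problem to estimating a volume.

Identify $V$ isometrically with $\mathbb R^d$ and put the origin at $x^\star$. Let $f(x)=F(x)-x$, so $f(0)=0$ and $Df(0)=J-I$. Positive constants $c,C$ may depend on all fixed data, but not on the time or the state.

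Suppose $p(t)=x$. Define the deterministic path

$$q(t)=x,\qquad q(r+1)=q(r)+\frac{f(q(r))}{r+1},$$

and put $\Phi_t(x)=q(2t)$ and $W=\sqrt t\,(p(2t)-\Phi_t(x))$.

**Lemma 3** *The following hold for all large $t$ and all $x\in\Delta$.*

*(a) $\|q(r)\|\le C\|x\|$ for $t\le r\le2t$. For $z>0$,*

$$\mathbb P\Big(\max_{t\le r\le2t}\|p(r)-q(r)\|>z/\sqrt t\Big)\le Ce^{-cz^2}.$$

*(b) There is a matrix $cI\preceq\Sigma_t(x)\preceq CI$ such that, for every axis-parallel box $B$,*

$$|\mathbb P(W\in B)-\mathcal N(0,\Sigma_t(x))(B)|\le Ct^{-1/8}.$$

*(c) $\|D\Phi_t(x)\|\le C$. As $t\to\infty$ and $x\to0$, we have $D\Phi_t(x)\to2^{J-I}$, and $\Sigma_t(x)$ tends to a positive definite matrix $\Sigma_\star$.*

Pf: Let $\xi(r)=(e_{a_i(r)})_i-F(p(r-1))$ and $b(r)=p(r)-q(r)$. The $\xi(r)$ are bounded martingale differences, and

$$b(r)=b(r-1)+\frac{f(p(r-1))-f(q(r-1))+\xi(r)}{r}.$$

The map $f$ is Lipschitz and $\sum_{t<r\le2t}1/r\le1$. So Gronwall's inequality gives $\|q(r)\|\le C\|x\|$ and

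$$\max_r\|b(r)\|\le C\max_r\Big\|\sum_{l=t+1}^r\xi(l)/l\Big\|.$$

The maximal form of Azuma's inequality proves (a).

Let $M_r$ be the product of the matrices $I+Df(q(l))/(l+1)$ over $r\le l<2t$, with later factors on the left. Both $M_r$ and $M_r^{-1}$ are bounded, and $D\Phi_t(x)=M_t$. By Taylor's formula,

$$W=\sqrt t\sum_{r=t+1}^{2t}\frac{M_r\big(\xi(r)+O(\|b(r-1)\|^2)\big)}{r}.$$

In each round draw a second action profile $a'(r)$ from $F(q(r-1))$, maximally coupled with $a(r)$ given the joint past. Its conditional law is deterministic, so the centered indicator vectors $\xi'(r)$ of these profiles are independent. The two profiles differ with conditional probability at most $C\|b(r-1)\|$. By (a), the martingale differences $\xi(r)-\xi'(r)$ therefore have second moments at most $Ct^{-1/2}$. Also $\mathbb E\|b(r)\|^2\le C/t$. Hence

$$Z=\sqrt t\sum_{r=t+1}^{2t}\frac{M_r\xi'(r)}r\qquad\text{satisfies}\qquad\mathbb E\|W-Z\|\le Ct^{-1/4}.$$

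All entries of $F$ are bounded away from zero, so $\operatorname{Cov}\xi'(r)\succeq cI$ on $V$. Thus $\Sigma_t(x):=\operatorname{Cov}Z$ lies between $cI$ and $CI$, and Lemma 2 applies to $Z$ with error $Ct^{-1/2}$. By Markov's inequality, $\|W-Z\|>t^{-1/8}$ has probability at most $Ct^{-1/8}$. Moving the faces of a box by $t^{-1/8}$ changes its Gaussian measure by at most $Ct^{-1/8}$. This proves (b).

As $t\to\infty$ and $x\to0$, we have $M_r-(2t/r)^{J-I}\to0$ uniformly in $r$. Also $\operatorname{Cov}\xi'(r)$ tends uniformly to the covariance $\Gamma$ of one round of equilibrium play. Consequently

$$\Sigma_t(x)\to\int_1^2v^{-2}\,(2/v)^{J-I}\,\Gamma\,\big((2/v)^{J-I}\big)^{\mathsf T}dv .$$

This proves (c).

**Lemma 4** *Let $L$ be an invertible linear map of $\mathbb R^d$. Let $\Lambda$ be the product of the moduli of its eigenvalues outside the closed unit disc. For every $\delta>0$ there are $\eta,c,C>0$ with the following property.*

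*Let $H_1,\dots,H_{N-1}$ be $C^1$ maps from the ball $\|v\|<\rho$ to $\mathbb R^d$, with $\|DH_k-L\|\le\eta$. Let $\Omega$ be the set of $v_1$ such that $v_1,\dots,v_N$ all lie in this ball, where $v_{k+1}=H_k(v_k)$. Then*

$$\operatorname{vol}\Omega\le C\rho^d(e^{\delta}/\Lambda)^N .$$

*If $L$ has no eigenvalue of modulus one and $\|H_k(0)\|\le\eta\rho$ for all $k$, then also*

$$\operatorname{vol}\Omega\ge c\rho^d(e^{-\delta}/\Lambda)^N .$$

Pf: Split $\mathbb R^d=V^u\oplus V^s$ into the invariant subspaces for eigenvalues of modulus greater than one and at most one. Choose norms on them such that $|Lv|\ge a|v|$ on $V^u$ and $|Lv|\le b|v|$ on $V^s$, with $a>\max(1,b)$. In the second case take $b<1$. Put $|v|=\max(|v^u|,|v^s|)$. A zero-dimensional space is given volume one.

For small $\eta$, every linear map within $\eta$ of $L$ preserves the cone $|v^s|\le|v^u|$ and does not decrease $|v^u|$ on it. The difference of two orbits evolves by such maps, because the ball is convex. So on each slice of $\Omega$ with $v_1^s$ fixed, the map $\pi:v_1^u\mapsto v_N^u$ is injective.

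By cone invariance, the image of $V^u$ under the derivatives along an orbit is always the graph of a linear map $V^u\to V^s$ of norm at most one. Hence $D\pi$ is a product of $N-1$ maps, each within $O(\eta)$ of $L|_{V^u}$. For small $\eta$,

$$(\Lambda e^{-\delta})^{N-1}\le|\det D\pi|\le(\Lambda e^{\delta})^{N-1}.$$

The image of $\pi$ lies in a ball of radius $C\rho$. Changing variables on each slice and integrating over $v_1^s$ gives the upper bound.

For the lower bound, choose $\rho'=c\rho$ so that $K=\{|v|\le\rho'\}$ lies in the ball. On $K$ the maps $g_k=H_k-L$ satisfy $|g_k|=O(\eta)\rho'$. Take $w\in V^s$ and $w'\in V^u$ of norm at most $\rho'$, and define a map on $K^N$ by

$$\tilde v_1^s=w,\qquad\tilde v_{k+1}^s=Lv_k^s+g_k^s(v_k),\qquad\tilde v_N^u=w',\qquad\tilde v_k^u=L^{-1}\big(v_{k+1}^u-g_k^u(v_k)\big).$$

Since $b<1<a$, it maps $K^N$ into itself for small $\eta$. By Brouwer's theorem it has a fixed point, which is an orbit with $v_1^s=w$ and $v_N^u=w'$. So on each of these slices the image of $\pi$ contains a ball of radius $\rho'$. The same change of variables gives the lower bound. This proves Lemma 4.

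*Comparison with a chain.* Set

$$t_0=\lceil e^{\sqrt{\ln T}}\rceil,\qquad t_k=2^kt_0,\qquad N=\lfloor\log_2(T/t_0)\rfloor .$$

Then $t_0=T^{o(1)}$, $2^N=T^{1-o(1)}$ and $t_N\le T<t_{N+1}$.

Let $G$ be the event that, for each $0\le k\le N$, the process stays on $[t_k,t_{k+1}]$ within $(\ln T)/\sqrt{t_k}$ of the deterministic path started from $p(t_k)$. By Lemma 3(a), $\mathbb P(G^c)$ is smaller than every inverse power of $T$.

Let $h_k=t_k^{-1/(16d)}$. Partition $\mathbb R^d$ into cubes of side $h_k/\sqrt{t_k}$, called cells of level $k$. Let $\gamma_{k,x}$ be the density of $\mathcal N(0,\Sigma_{t_k}(x))$.

Suppose $x,y\in\Delta$ lie in one cell of level $k$, and $y'$ lies in a cell $B$ of level $k+1$. Put $z=\sqrt{t_k}\,(y'-\Phi_{t_k}(y))$. Then

$$\left|\frac{\mathbb P\big(p(t_{k+1})\in B\mid p(t_k)=x\big)}{t_k^{d/2}\operatorname{vol}B}-\gamma_{k,x}(z)\right|\le Ch_0. \tag{3}$$

Indeed, the box $\sqrt{t_k}\,(B-\Phi_{t_k}(x))$ has volume at least $ct_k^{-1/16}$, and all its points are within $Ch_k$ of $z$. The densities are uniformly Lipschitz, so (3) follows from Lemma 3(b).

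We will multiply (3) along a sequence of cells $B_1,\dots,B_N$ and average over $(y_1,\dots,y_N)\in B_1\times\cdots\times B_N$, with $y_0=p(t_0)$ fixed. The factor $\prod_kt_k^{d/2}$ is exactly the Jacobian of the change to variables $z_0,\dots,z_{N-1}$ defined by

$$y_{k+1}=\Phi_{t_k}(y_k)+z_k/\sqrt{t_k}. \tag{4}$$

Fix $0<\delta<1/10$. Let $\gamma^\pm$ be the centered Gaussian densities with covariances $(1\pm\delta')\Sigma_\star$, where $\delta'$ is small enough. By Lemma 3(c), for large $T$ and $x$ in a fixed neighborhood of $0$,

$$(1-\delta)\gamma^-\le\gamma_{k,x}\le(1+\delta)\gamma^+. \tag{5}$$

*Upper bound.* Apply Lemma 4 to $L=2^{J-(1-\theta)I}$, for which $\Lambda=2^{\kappa(\theta)}$. Choose $\varepsilon_0$ so that the ball $\|x\|\le2\varepsilon_0$ lies in $\Delta$ and, for large times, both (5) and $\|2^\theta D\Phi_t(x)-L\|\le\eta$ hold on it. We may assume $\varepsilon t_0^{-\theta}\le\varepsilon_0$. This holds for large $T$ if $\theta>0$, and it is the hypothesis of part (3) if $\theta=0$.

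Put

$$g(z)=\big((1+\delta)\gamma^+(z)+Ch_0\big)\mathbf 1\{\|z\|\le2\ln T\}.$$

For large $T$ we have $g\le C$ and $\int g\le1+2\delta$. A transition between cells for which $\|z\|>2\ln T$ cannot occur on $G$. A cell of level $k$ that meets the ball of radius $\varepsilon t_k^{-\theta}$ lies in the open ball of twice that radius. Summing (3) over sequences of such cells gives

$$\mathbb P(S_T\cap G\mid p(t_0)=y_0)\le\int\mathbf 1\{\|y_k\|<2\varepsilon t_k^{-\theta}\text{ for }1\le k\le N\}\prod_{k=0}^{N-1}g(z_k)\,dz_k .$$

Fix $z_1,\dots,z_{N-1}$ and put $v_k=t_k^\theta y_k$. Then (4) becomes $v_{k+1}=H_k(v_k)$, where

$$H_k(v)=t_{k+1}^\theta\Big(\Phi_{t_k}(t_k^{-\theta}v)+z_k/\sqrt{t_k}\Big),\qquad DH_k=2^\theta D\Phi_{t_k}. \tag{6}$$

Moreover $dz_0=t_0^{d/2}t_1^{-\theta d}\,dv_1$. Apply Lemma 4 with $\rho=2\varepsilon$ to the integral over $z_0$, and then integrate the other variables. For large $T$,

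$$\mathbb P(S_T)\le Ct_0^{d/2}\big((1+2\delta)e^\delta2^{-\kappa(\theta)}\big)^N+\mathbb P(G^c)\le T^{-\kappa(\theta)+O(\delta)},$$

with an absolute constant in $O(\delta)$. Since $\delta$ is arbitrary, this proves the upper bounds in parts (2) and (3).

*Lower bound.* Let

$$E_0=S_{t_0}\cap\{\|p(t_0)\|\le2\sqrt{n/t_0}\}.$$

By Hoeffding's inequality, $\mathbb Q(S_{t_0}^c)\le\sum_{t\ge s}Ce^{-ct^{1-2\theta}}$. We take $s$ large enough that this sum is at most $1/4$. Since $\mathbb E_{\mathbb Q}\|p(t)\|^2\le n/t$, we get $\mathbb Q(E_0)\ge1/2$. Theorem 1 now gives $\mathbb P(E_0)\ge T^{-o(1)}$. Condition on any history in $E_0$.

Choose $\theta'\in(\theta,1/2)$ with $\operatorname{Re}\lambda_j\ne1-\theta'$ for all $j$. Use Lemma 4 with $L=2^{J-(1-\theta')I}$, and use $\theta'$ in place of $\theta$ in (6). Choose $M$ so that $\gamma^-$ has mass at least $1-\delta$ on $\|z\|\le M$. Now put

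$$g(z)=(1-2\delta)\gamma^-(z)\mathbf 1\{\|z\|\le M\},\qquad\rho=\frac{2M}{\eta}\,t_0^{\theta'-1/2}.$$

For large $T$ we have three facts.

- $\int g\ge1-3\delta$, and (5) gives $g\le\gamma_{k,x}-Ch_0$ on the support of $g$.
- If $\|z_k\|\le M$, then $\|H_k(0)\|\le\eta\rho$, because $\Phi_t(0)=0$.
- If $\|v_1\|<\rho$, then $y_0$ and $y_1$ are $O(t_0^{-1/2})$. So $z_0$ is bounded, and $\gamma_{0,y_0}(z_0)-Ch_0\ge c$.

Let $E_1$ be the event that, for each $1\le k\le N$, the point $p(t_k)$ lies in a cell meeting the ball of radius $\rho t_k^{-\theta'}$. These cells cover that ball. Sum (3) over their sequences, and apply the lower bound of Lemma 4 to the integral over $z_0$. This gives

$$\mathbb P(E_1\mid E_0)\ge c\,t_0^{d/2}t_1^{-\theta'd}\rho^d\big((1-3\delta)e^{-\delta}2^{-\kappa(\theta')}\big)^N\ge T^{-\kappa(\theta')-O(\delta)}.$$

On $E_0\cap E_1$ we have $\|p(t_k)\|=o(t_k^{-\theta})$, uniformly in $0\le k\le N$. If $G$ also occurs, then Lemma 3(a) gives, for $t_k\le t\le t_{k+1}$,

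$$\|p(t)\|\le C\|p(t_k)\|+\frac{\ln T}{\sqrt{t_k}}\le\varepsilon t^{-\theta}.$$

Therefore $\mathbb P(S_T)\ge\mathbb P(E_0\cap E_1)-\mathbb P(G^c)$. Let $\delta\to0$ and then $\theta'\downarrow\theta$. Since $\kappa$ is continuous, part (1) follows, and with it part (2). □

Theorem 2 holds for any $C^2$ map $F$ from $\Delta$ into its interior. The proof used Theorem 1 only through $\mathrm{KL}(\mathbb Q_T\|\mathbb P_T)=O(\ln T)$, which for such a map follows from $\mathrm{KL}(x_i^\star\|F_i(p))\le C\|p-x^\star\|^2$. So it gives the rate in Pemantle's nonconvergence theorem for all urn processes of this kind.

## 5 Examples

### 5.1 The game of Peng's experiment

In the $2\times2$ game of [1], let $x$ and $y$ be the probabilities of the two players' first actions. The responses with $\alpha=1$ are $(1+2y)/(3+y)$ and $(2-x)/(3+x)$. One is increasing and the other is decreasing, so the eigenvalues are purely imaginary. Thus $\kappa(\theta)=0$ for all $\theta<1/2$.

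### 5.2 An unstable equilibrium with three players

Three players choose actions in $\mathbb Z_7$. A player who chooses $k$ receives $442$ if both opponents choose $k-1$, and $1$ otherwise. Take $\alpha=1$. The uniform profile is an equilibrium, and

$$(Jv)_i(k)=0.9\sum_{j\ne i}v_j(k-1).$$

The eigenvalues are $1.8\omega$ and, twice, $-0.9\omega$, where $\omega^7=1$ and $\omega\ne1$. Hence

$$\kappa(0)=2\big(1.8\cos(2\pi/7)-1\big)\approx0.245.$$

The process converges to this equilibrium with probability zero. Yet its probability of staying nearby until round $T$ decays more slowly than $T^{-1/4}$.

## 6 Equilibrium Point

The sum defining $\kappa$ has one term for each dimension of $\Delta$. We now show that it has a sharp bound which does not involve the number of actions.

**Theorem 3** *For every equilibrium of every game and $0\le\theta<1/2$,*

$$\kappa(\theta)\le\frac{(n-1)\sigma^2}{16(1-\theta)}.$$

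*For the logit rule, and for the power rule with $R+1$ prime, there are arbitrarily large $\sigma$ for which a two-player game attains equality. For these $\sigma$ and every $n$, some $n$-player game attains at least half of the bound.*

Proof: Give $V$ the inner product $\langle v,w\rangle=\sum_{i,k}v_{ik}w_{ik}/x^\star_{ik}$, and let $\|\cdot\|_{HS}$ be the corresponding Hilbert–Schmidt norm. Write $J_{ij}:V_j\to V_i$ for the blocks of $J$. We have $J_{ii}=0$, since $F_i$ does not depend on $x_i$.

Let $a$ be one round of equilibrium play. Put $\bar u_{ik}=u_{ik}(x^\star)$ and $w_{ijk}(b)=\mathbb E[u_i(k,a_{-i})\mid a_j=b]$. For $j\ne i$ and $v\in V_j$,

$$(J_{ij}v)_k=x^\star_{ik}\Big(g_k-\sum_lx^\star_{il}g_l\Big),\qquad g_k=\psi'(\bar u_{ik})\sum_bv_b\,w_{ijk}(b).$$

The squared norm of $J_{ij}v$ is at most $\sum_kx^\star_{ik}g_k^2$. As $v$ runs over an orthonormal basis of $V_j$, the functions $b\mapsto v_b/x^\star_{jb}$ form an orthonormal basis of the mean-zero functions of $a_j$. By Parseval's identity,

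$$\|J_{ij}\|_{HS}^2\le\sum_kx^\star_{ik}\,\psi'(\bar u_{ik})^2\operatorname{Var}w_{ijk}(a_j).$$

The opponents' actions are independent, so Bessel's inequality gives

$$\sum_{j\ne i}\operatorname{Var}w_{ijk}(a_j)\le\operatorname{Var}u_i(k,a_{-i})\le(u_+-\bar u_{ik})(\bar u_{ik}-u_-).$$

The last step follows from $\mathbb E[(u_+-u_i)(u_i-u_-)]\ge0$. Summing over players gives $\|J\|_{HS}^2\le n\sigma^2/4$.

Let $U$ be the real invariant subspace of $J$ for the eigenvalues with real part greater than $1-\theta$. Let $\nu=\dim U$. We may assume $\nu>0$. If $\Pi$ is the orthogonal projection onto $U$, then

$$\kappa(\theta)=\operatorname{tr}(\Pi J)-(1-\theta)\nu .$$

Each diagonal block $\Pi_{ii}$ has rank at most $\nu$, and their traces add up to $\nu$. By Cauchy–Schwarz, $\sum_i\|\Pi_{ii}\|_{HS}^2\ge\nu/n$. So the off-diagonal blocks of $\Pi$ have total squared norm at most $\nu(1-1/n)$. Only these blocks contribute to $\operatorname{tr}(\Pi J)$. Therefore

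$$\kappa(\theta)\le\frac\sigma2\sqrt{(n-1)\nu}-(1-\theta)\nu\le\frac{(n-1)\sigma^2}{16(1-\theta)}.$$

For equality, let $\ell=2$ for the logit rule and $\ell=R+1$ for the power rule. Fix $r\ge1$. Two players each have the $m=\ell^{r+1}$ actions $(v,b)\in\mathbb F_\ell^r\times\mathbb F_\ell$. At the pair $(v,b),(v',b')$, both receive $u_+$ if $v\cdot v'=b+b'$, and $u_-$ otherwise.

Against a uniform opponent every action earns $\bar u=u_-+(u_+-u_-)/\ell$. So the uniform profile is an equilibrium. By the choice of $\ell$, the payoff $\bar u$ attains the maximum defining $\sigma$.

Let $K$ be the symmetric $0/1$ matrix of the relation $v\cdot v'=b+b'$. Each row has $\ell^r$ ones. Two rows with different $v$ share $\ell^{r-1}$ ones, and two distinct rows with the same $v$ share none. Hence $K_0=K-\ell^{-1}\mathbf 1\mathbf 1^{\mathsf T}$ satisfies

$$K_0^2=\ell^r\,I\otimes\big(I-\ell^{-1}\mathbf 1\mathbf 1^{\mathsf T}\big),$$

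where the two factors act on $v$ and $b$. This is $\ell^r$ times a projection of rank $\nu=(\ell-1)\ell^r$.

At the uniform profile, $J_{12}=J_{21}=\psi'(\bar u)(u_+-u_-)K_0/m$. The nonzero eigenvalues of $J$ are therefore

$$\pm\,\psi'(\bar u)(u_+-u_-)\,\ell^{-r/2-1}=\pm\frac{\sigma}{2\sqrt\nu},$$

each with multiplicity $\nu$. Choose the parameter of the rule so that $\sigma=4(1-\theta)\sqrt\nu$. Then

$$\kappa(\theta)=(1-\theta)\nu=\frac{\sigma^2}{16(1-\theta)}.$$

For $n$ players, take $\lfloor n/2\rfloor$ separate copies of this game, and give any remaining player a constant payoff. The exponents add. □

Together, Theorems 2 and 3 show that the process stays in any fixed neighborhood of any equilibrium, from a large fixed round until round $T$, with probability at least $T^{-(n-1)\sigma^2/16-o(1)}$. The starting round and the $o(1)$ may depend on the game. Theorem 1 has a larger exponent, but it is uniform over games at every $T$.

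## 7 Some Extensions

### 7.1 Learning with Restarts

The players can turn Theorem 1 into a rule that succeeds in every game. Assume they know $n$ and $\beta$. We take $\beta\ge1$, which is harmless because Lemma 1 and Theorem 1 use $\beta$ only as an upper bound. Given $\varepsilon,\delta\in(0,1)$, put

$$T=\Big\lceil\Big(\frac{4n\beta(2+\beta)}{\varepsilon}\Big)^2\Big\rceil,\qquad\mu=\frac14e^{-2D_T},\qquad T'=\Big\lceil\frac{64\beta^2}{\varepsilon^2}\ln\frac{2n}{\delta\mu}\Big\rceil .$$

The players repeat the following attempt.

1. They run the learning process for $T$ rounds from a uniform $p(0)$. Player $i$ sets $x_i=F_i(p(T))$.
2. They play $x$ for $T'$ rounds. Player $i$ records the average payoff $\hat u_k$ that each action would have earned, and forms $\hat F_i\propto e^{\psi(\hat u_k)}$. She is content if $\|x_i-\hat F_i\|_1\le\varepsilon/2$.
3. In one further round, content players play their first action and the others play their second. If all are content, they keep $x$. Otherwise they forget the history.

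**Theorem 4** *In every game, this uncoupled rule stops after at most*

$$(n\beta/\varepsilon)^{O(n\beta^2)}\ln(2/\delta)$$

*rounds in expectation, where the implied constant is absolute. With probability at least $1-\delta$, the final profile is an $\varepsilon$-equilibrium.*

Proof: The map $g\mapsto(e^{g_k}/\sum_le^{g_l})_k$ is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. Indeed, the $\ell_1$ norm of its derivative in a direction $h$ is a mean absolute deviation of $h$. It follows that

$$\|F_i(x)-F_i(y)\|_1\le\frac\beta2\sum_j\|x_j-y_j\|_1 .$$

By (2), with probability at least $\mu$, step 1 produces a profile such that, for all $i$,

$$\|x_i-F_i(x)\|_1\le\Big(1+\frac\beta2\Big)\frac{2n\beta}{\sqrt T}\le\frac\varepsilon4. \tag{7}$$

Now condition on any $x$, and let $Y_i=\|\hat F_i-F_i(x)\|_1$. Hoeffding's lemma and Lemma 1 give $\mathbb EY_i\le\beta/\sqrt{T'}\le\varepsilon/8$. Changing one round of step 2 changes $Y_i$ by at most $\beta/T'$. By the bounded differences inequality,

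$$\Pr\big(\max_iY_i>\varepsilon/4\big)\le n\exp\Big(-\frac{T'\varepsilon^2}{32\beta^2}\Big)\le\frac{\delta\mu}2 .$$

Outside this event, a profile satisfying (7) is kept, and any profile that is kept is an $\varepsilon$-equilibrium.

So an attempt stops with probability at least $\mu/2$, and stops wrongly with probability at most $\delta\mu/2$. The attempts are independent and identically distributed. The error probability is therefore at most $\delta$, and the expected number of rounds is at most $2(T+T'+1)/\mu$. Finally, $D_T=O(n\beta^2\ln(n\beta/\varepsilon))$. □

### 7.2 Large Parameters

Peng [1] suggests that large powers should lead to Nash equilibrium. With restarts this holds approximately. Suppose each player has at most $m$ actions. The response $F_i$ maximizes the expectation of $\psi(u_{ik})$ plus entropy, and entropy is at most $\ln m$. So the logit response loses at most $(\ln m)/\beta$ against a best response. By Jensen's inequality, the power response earns at least $m^{-1/\alpha}$ times the best payoff.

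This also shows that the power $\beta^2$ in Theorem 4 is essentially optimal for computation. Rubinstein [18] proved that, under the Exponential Time Hypothesis for PPAD, there is $\varepsilon_1>0$ such that finding an $\varepsilon_1$-Nash equilibrium of an $m\times m$ game needs time $m^{\log^{1-o(1)}m}$. An $\varepsilon_1/2$-equilibrium of the logit rule with $\beta=2(\ln m)/\varepsilon_1$ is an $\varepsilon_1$-Nash equilibrium. Under that hypothesis, no algorithm finds logit $\varepsilon_1/2$-equilibria in time $\exp(O(\beta^{2-c}))\,\mathrm{poly}(m)$ for any $c>0$. For randomized algorithms, the randomized form of the hypothesis is needed.

## 8 Conclusion

Sampled payoff-proportional learning follows every equilibrium of every positive game for $T$ rounds with at least inverse-polynomial probability, and so does logit fictitious play in every finite game. For shrinking neighborhoods, the eigenvalues of the response determine the exponent. It is bounded independently of the number of actions, so restarts reach an approximate equilibrium in a number of rounds that is also independent of it.

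We have not determined the best constant in Theorem 3 for three or more players, where a factor of at most two remains. The power rule with zero payoffs is not covered.

## Reference

[1] Peng, Binghui. "A new method of learning." Manuscript (2017).

[2] Tang, Pingzhong, and Hanrui Zhang. "Unit-sphere games." arXiv:1509.05480 (2015).

[3] Fudenberg, Drew, and David M. Kreps. "Learning mixed equilibria." Games and Economic Behavior 5 (1993).

[4] Hofbauer, Josef, and William H. Sandholm. "On the global convergence of stochastic fictitious play." Econometrica 70 (2002).

[5] Benaïm, Michel, and Morris W. Hirsch. "Mixed equilibria and dynamical systems arising from fictitious play in perturbed games." Games and Economic Behavior 29 (1999).

[6] Pemantle, Robin. "Nonconvergence to unstable points in urn models and stochastic approximations." Annals of Probability 18 (1990).

[7] Mikami, Toshio. "Large deviations for the first exit time on small random perturbations of dynamical systems with a hyperbolic equilibrium point." Hokkaido Mathematical Journal 24 (1995).

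[8] Bakhtin, Yuri, and Hong-Bin Chen. "Long exit times near a repelling equilibrium." Annals of Applied Probability 31 (2021).

[9] Bowen, Rufus, and David Ruelle. "The ergodic theory of Axiom A flows." Inventiones Mathematicae 29 (1975).

[10] Lipton, Richard J., Evangelos Markakis, and Aranyak Mehta. "Playing large games using simple strategies." ACM Conference on Electronic Commerce (2003).

[11] Babichenko, Yakov, Siddharth Barman, and Ron Peretz. "Empirical distribution of equilibrium play and its testing application." arXiv:1310.7654 (2013).

[12] Clarke, Bertrand S., and Andrew R. Barron. "Information-theoretic asymptotics of Bayes methods." IEEE Transactions on Information Theory 36 (1990).

[13] Foster, Dean P., and H. Peyton Young. "Regret testing: learning to play Nash equilibrium without knowing you have an opponent." Theoretical Economics 1 (2006).

[14] Daskalakis, Constantinos, Noah Golowich, Nika Haghtalab, and Abhishek Shetty. "Smooth Nash equilibria: algorithms and complexity." arXiv:2309.12226 (2023).

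[15] McKelvey, Richard D., and Thomas R. Palfrey. "Quantal response equilibria for normal form games." Games and Economic Behavior 10 (1995).

[16] Hoeffding, Wassily. "Probability inequalities for sums of bounded random variables." Journal of the American Statistical Association 58 (1963).

[17] Bentkus, Vidmantas. "A Lyapunov-type bound in $\mathbb R^d$." Theory of Probability and Its Applications 49 (2005).

[18] Rubinstein, Aviad. "Settling the complexity of computing approximate two-player Nash equilibria." IEEE Symposium on Foundations of Computer Science (2016).
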